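# Gaussian Pre-Activations in Sparse Neural Networks: How Much Can the Wiring Do?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolinski and Arbel designed pairs of weight distributions and activation functions that preserve Gaussian pre-activations, provided that the inputs of each neuron are independent. We remove this assumption by choosing the connections of the network, and we determine the error that remains.

We consider one normalized input, independent symmetric weights, Gaussian biases of fixed positive variance, a continuous sublinear activation, and a fixed number $k\ge2$ of inputs per neuron. To each such Gaussian-preserving pair we associate an exponent $\alpha>1$. We give a wiring of width $n$ in which every pre-activation, at every depth, is within $O(n^{-a})$ of $\mathcal N(0,1)$ in total variation, for all $a<\alpha$. The exponent is exact for the butterfly wiring. For odd nondecreasing activations, the fully connected network has error at least $n^{-1-o(1)}$, so the sparse network is the more Gaussian one.

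Under an additional unimodality condition, we prove that no wiring with $k$ inputs per neuron has a better exponent. This condition holds for the power activations $\mathrm{sgn}(x)|x|^p$ with $0<p\le1/3$, for which $\alpha$ is explicit. It also holds at the tanh-like endpoint of the Wolinski–Arbel family when the bias variance is at least $1/2$, but not inside that family.

## Notations and vocabulary

We write $\gamma=\mathcal N(0,1)$, and $G$ is a variable with law $\gamma$. The orthonormal Hermite polynomials are $(h_j)$. For a signed measure $\nu$, we set $\nu(f)=\int f\,d\nu$ and $\|\nu\|=\int(1+|x|)\,d|\nu|$. The *parents* of a neuron $v$ are the neurons $u$ that feed it, written $u\to v$. Their number is the *fan-in*. A symmetric law is *unimodal* if it is a mixture of centered uniform laws. Constants $C$ may change from line to line, but never depend on the width, the depth or the wiring.

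## 1 Introduction

Consider a layered network with $n$ neurons per layer, in which each neuron $v$ has $k$ parents and computes
$$
Z_v=\sigma B_v+c\sum_{u\to v}W_{uv}\,\phi(Z_u),\qquad c=\sqrt{\beta/k},\quad \beta=1-\sigma^2. \tag{1}
$$
Here $\sigma\in(0,1)$ is fixed, and the biases $B_v\sim\gamma$ and weights $W_{uv}\sim\mathrm P$ are independent. The pre-activations of layer $0$ are i.i.d. with law $\gamma$, as when a normalized input passes through a dense Gaussian layer. The case $k=n$ is the fully connected network. We ask how close to $\gamma$ all the pre-activations can be kept when $k$ is fixed.

**Gaussian-preserving pairs.** Wolinski and Arbel (2025) choose $\mathrm P$ and $\phi$ so that $W\phi(G)\sim\gamma$. They use symmetric Weibull weights of shape $\theta>2$, with an odd activation $\phi^{\mathrm o}_\theta$ or a positive one $\phi^{\mathrm p}_\theta$. They mostly omit the bias, and note that it can be included by rescaling, as in (1). With such a pair, independent Gaussian parents produce a Gaussian child. In a deep network, however, parents share ancestors, and their experiments show a drift from $\gamma$ for many of the odd activations.

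**Rates in fully connected networks.** For Gaussian weights and fixed depth, Favaro et al. (2023) proved a total variation rate of $1/n$ and a matching lower bound. General weights are treated by Balasubramanian and Ross (2025), Giovagnini et al. (2026) and Celli (2026a). The last work obtains the rate $n^{-1/2}$ for Lipschitz activations, and convergence up to depth of order $(\log n)^{1/3}$, with better dependence on depth in special cases. Edgeworth expansions (Celli, 2026b) gain accuracy by replacing the Gaussian with a corrected law.

**Sparse networks and trees.** Butterfly connections are a standard way to build fast linear layers (Dao et al., 2019). Nait Saada et al. (2023) extend the Gaussian limit to some structured sparse networks through a central limit theorem. At fixed fan-in, no averaging takes place inside a neuron, and the relevant object is a recursive distributional equation on a tree (Aldous and Bandyopadhyay, 2005). The quantity $k\lambda^2$ that appears below is the analogue of the one in Kesten and Stigum (1966).

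**Motivation.** At fixed fan-in, the identity $W\phi(G)\sim\gamma$ is indispensable. The law of a neuron of layer $1$ does not depend on $n$, and by Cramér's theorem it equals $\gamma$ only if this identity holds. The identity is also sufficient as long as the ancestors of a neuron form a tree, but that can last for only $\log_k n$ layers. Our subject is what happens afterwards.

**Contributions.** Let $\mathrm P$ be symmetric and $\phi$ continuous and sublinear, with $W\phi(G)\sim\gamma$. We define an exponent $\alpha>1$ through an eigenvalue $\lambda$, and we show that:

- an explicit wiring of fan-in $k$ has error $O(n^{-a})$ for all $a<\alpha$, uniformly in depth, and the parents of each neuron are independent to the same accuracy (Theorem 1);
- if $\phi$ is odd and nondecreasing, the fully connected network has error at least $n^{-1-o(1)}$ (Proposition 3);
- the butterfly has error exactly $n^{-\alpha+o(1)}$ when $\alpha$ is finite (Theorem 2);
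- if $\phi$ is odd and nondecreasing and a unimodality condition holds, every wiring of fan-in $k$ has error at least $n^{-\alpha-o(1)}$ (Theorem 3).

For instance, with $\phi^{\mathrm o}_{2.05}$, two inputs per neuron give an error $O(n^{-2})$ at all depths, whereas $n$ inputs per neuron give at least $n^{-1-o(1)}$.

**Summary of the paper.** Section 2 studies trees and defines $\alpha$. Section 3 gives the construction, Section 4 the lower bounds, and Section 5 the examples. The longer proofs are in the appendices.

## 2 Propagating pre-activations along a tree

### 2.1 Pairs and wirings

**Definition 1 (Admissible pair).** A pair $(\mathrm P,\phi)$ is *admissible* if $\mathrm P$ is symmetric, $\phi$ is continuous, $\phi(x)=o(|x|)$ at infinity, and $W\phi(G)\sim\gamma$ for $W\sim\mathrm P$ independent of $G$. It is *odd* if, in addition, $\phi$ is odd and nondecreasing.

Since $\mathbb E|W|^q\,\mathbb E|\phi(G)|^q=\mathbb E|G|^q$, the weights have moments of all orders. Moving a constant factor from $W$ to $\phi$ does not change the network, so we assume $\mathbb EW^2=1$, except when describing examples. With $\kappa=\mathbb EW^4$, we have $\mathbb E\phi(G)^2=1$ and $\mathbb E\phi(G)^4=3/\kappa$. Thus $1<\kappa\le3$: the value $\kappa=1$ would give $|\phi(G)|$ the law of $|G|$, which sublinearity forbids.

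**Definition 2 (Wiring).** A *wiring* $\mathcal A$ of width $n$ and fan-in $k$ has layers $0,1,2,\dots$ of $n$ neurons. It assigns to each neuron outside layer $0$ a set of $k$ distinct parents in the preceding layer. Its *error* is
$$\mathrm{Err}(\mathcal A)=\sup_v d_{\mathrm{TV}}(\mathrm{Law}(Z_v),\gamma),$$
where $v$ ranges over all layers.

From now on, an admissible pair and $\sigma$ are fixed. So is $k\ge2$, except in Proposition 3. We write $\mathcal F_l$ for the $\sigma$-field of the pre-activations up to layer $l$, which is trivial if $l<0$.

**Lemma 1.** *For each $q\ge1$, $\mathbb E|Z_v|^q\le C_q$ for every wiring and every neuron.*

*Proof.* For any $\eta>0$ we have $|\phi(x)|\le C_\eta+\eta|x|$. With $\eta$ small enough, (1) gives $\|Z_v\|_{L^q}\le C+\frac12\max_{u\to v}\|Z_u\|_{L^q}$. ∎

We will also use the following identity, where $X_u=\phi(Z_u)^2$ and the sums run over the parents of $v$:
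$$
\mathbb EZ_v^4=3\sigma^4+6\sigma^2c^2\sum_u\mathbb EX_u+\kappa c^4\sum_u\mathbb EX_u^2+3c^4\sum_{u\ne u'}\mathbb E[X_uX_{u'}]. \tag{2}
$$
The right-hand side equals $3$ when the parents are independent with law $\gamma$.

### 2.2 Convergence to the Gaussian

Let $\Phi(\mu_1,\dots,\mu_k)$ be the law of (1) when the parents are independent with laws $\mu_i$. The map $\Phi$ is symmetric, and $\Phi(\gamma,\dots,\gamma)=\gamma$. It extends multilinearly to signed measures, with
$$\|\Phi(\nu_1,\dots,\nu_k)\|\le C\prod_i\|\nu_i\|.$$
Because of the bias, $\Phi(\nu_1,\dots,\nu_k)$ has a continuous density, bounded by $C\prod_i|\nu_i|(\mathbb R)$.

Place Dirac masses at the $k^s$ leaves of a complete $k$-ary tree of height $s$, and apply $\Phi$ at each internal node. We call the result the *root law*.

**Proposition 1.** *If the leaves lie in $[-R,R]$, with $R\ge2$, then the root law $\mu$ satisfies $\|\mu-\gamma\|\le CR\beta^{s/2}$.*

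*Proof.* Let $D$ denote relative entropy with respect to $\gamma$. The Shannon–Stam inequality (Stam, 1959) states that $D(\sum a_iS_i)\le\sum a_i^2D(S_i)$ for independent centered $S_i$ and $\sum a_i^2=1$. The channel $x\mapsto W\phi(x)$ has centered output. It preserves $\gamma$, so it does not increase $D$. Hence
$$D(\Phi(\mu_1,\dots,\mu_k))\le\frac\beta k\sum_iD(\mu_i).$$
At height $1$, the differential entropy is at least that of $\sigma G$, and the second moment is at most $CR^2$. Thus $D\le CR^2\beta^{s}$ at every height $s\ge1$.

The weighted Pinsker inequality (Bolley and Villani, 2005) states that, for $w\ge0$,
$$\Big(\int w\,d|\mu-\gamma|\Big)^2\le2\big(1+\log\gamma(e^{w^2})\big)D(\mu).$$
We conclude by taking $w=(1+|x|)/2$. The case $s=0$ is immediate. ∎

### 2.3 The exponent

When all parents but one are independent Gaussians, the remaining parent acts on the child through the Markov operator
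$$Qf(x)=\mathbb Ef(cW\phi(x)+\tau G),\qquad\tau=\sqrt{1-c^2}.$$
We let $Q$ act on the space $\mathcal B$ of continuous complex functions $f=o(|x|)$, with norm $\sup|f(x)|/(1+|x|)$. Its adjoint, on measures with $\|\nu\|<\infty$, is $T\nu=\Phi(\nu,\gamma,\dots,\gamma)$.

**Definition 3 (Exponent).** Let $\lambda$ be the spectral radius of $Q$ on $\mathcal B_0=\{f\in\mathcal B:\gamma(f)=0\}$. We set
$$\alpha=-\log_k(k\lambda^2)=1+2\log_k\frac1{k\lambda},$$
with $\alpha=\infty$ if $\lambda=0$.

**Proposition 2.** *The operator $Q$ is compact. With $r=(3/\kappa-1)/2\in[0,1)$,*
$$(k\lambda)^2\le\beta^2\big(r+c^4(1-r)\big). \tag{3}$$
*In particular $k\lambda<1$ and $\alpha>1$. For odd pairs, $\alpha<\infty$.*

The proof is in Appendix A. By (3), $\alpha$ stays bounded away from $1$ as $\sigma\to0$, so the gain over $1/n$ does not come from the bias.

## 3 Imposing Gaussian pre-activations through the wiring

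### 3.1 Tree-like wirings

**Definition 4.** A wiring is *$m$-tree-like* if two neurons at most $m$ layers apart are joined by at most one directed path.

Here are two examples.

- **Butterfly, for $n=k^m$.** Label each layer by the words of length $m$ on $k$ letters. The parents of a word in layer $l+1$ are the words that agree with it outside position $l\bmod m$.
- **Cyclic wiring, for any $n\ge k$.** Let $m=\lfloor\log_kn\rfloor$ and label each layer by $\mathbb Z/n\mathbb Z$. The parents of $i$ in layer $l+1$ are $i+jk^{\,l\bmod m}$, for $0\le j<k$. Uniqueness of base-$k$ expansions shows that this wiring is $m$-tree-like.

In an $m$-tree-like wiring, the neurons of layers $0,\dots,m$ are exactly Gaussian. Beyond these layers, the ancestries of two parents may overlap completely.

**Theorem 1.** *Let $(\mathrm P,\phi)$ be admissible, $\sigma\in(0,1)$, $k\ge2$ and $0<a<\alpha$. There is a constant $C$ such that every $m$-tree-like wiring of fan-in $k$ satisfies*
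$$\mathrm{Err}(\mathcal A)\le Ck^{-am},\qquad \sup_v d_{\mathrm{TV}}\big(\mathrm{Law}((Z_u)_{u\to v}),\gamma^{\otimes k}\big)\le Ck^{-am}.$$
*In particular, both quantities are $O(n^{-a})$ for the butterfly and for the cyclic wiring.*

The proof, in Appendix B, compares the conditional laws of a neuron given the layers $m-1$ and $m$ steps earlier. Looking one layer further back contracts the distance to $\gamma$ by a factor close to $k\lambda<1$. Yet the two conditional laws differ only by about $(k\lambda^2)^{m/2}$, because the neurons of a layer are independent given the preceding one. Together, these facts bound the distance itself, with no information on the wiring more than $m$ layers back.

### 3.2 Comparison with the fully connected network

**Proposition 3.** *For an odd pair and $k=n$, each neuron of layer $2$ is at total variation distance at least $n^{-1-o(1)}$ from $\gamma$.*

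*Proof.* The neurons $u$ of layer $1$ have law $\gamma$, and they are i.i.d. given $\mathcal F_0$. We use (2), and then project onto functions of single neurons of layer $0$:
$$\mathbb EZ_v^4-3=3c^4n(n-1)\,\mathrm{Var}\big(\mathbb E[X_u\mid\mathcal F_0]\big)\ge3c^4n^2(n-1)\,\mathrm{Var}_\gamma(Q\phi^2).$$
By formula (4) of Appendix A,
$$Q\phi^2-1=c^2\,\gamma(\phi^2h_2)\,(\phi^2-1)/\sqrt2+O(c^4)\quad\text{in }L^2(\gamma).$$
The function $\phi^2$ is nonconstant and nondecreasing in $|x|$, so $\gamma(\phi^2h_2)>0$. Since $c^2=\beta/n$, we get $\mathbb EZ_v^4-3\ge1/(Cn)$ for large $n$.

Each $W_{uv}\phi(Z_u)$ has law $\gamma$, so Khintchine's inequality bounds every moment of $Z_v$ uniformly in $n$. Therefore $\mathbb EZ_v^4-3\le 2R^4d_{\mathrm{TV}}(\mathrm{Law}(Z_v),\gamma)+C_qR^{-q}$ for all $q$. Take $R=n^\eta$, with $\eta$ small and $q$ large. ∎

## 4 Bounding what a wiring can achieve

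### 4.1 The butterfly

**Theorem 2.** *Let $(\mathrm P,\phi)$ be admissible, $\sigma\in(0,1)$, $k\ge2$, and suppose that $\alpha<\infty$. The butterfly of width $n=k^m$ has error $n^{-\alpha+o(1)}$. This order is already reached in layer $m+1$.*

The proof is in Appendix C.

### 4.2 Arbitrary wirings

In an irregular wiring, the effects of different overlaps could in principle cancel. The next condition excludes this.

**Definition 5 (Attractive pair).** An odd pair is *attractive*, for the given $\sigma$ and $k$, if $\sigma G+c\sum_{i=2}^kW_iy_i$ is unimodal for all $y_2,\dots,y_k$ in the range of $\phi$. Here $G$ and the $W_i\sim\mathrm P$ are independent.

Sums of independent symmetric unimodal variables are unimodal (Wintner's theorem). Hence an odd pair with unimodal weights is always attractive.

**Theorem 3.** *Let $\sigma\in(0,1)$ and $k\ge2$, let $(\mathrm P,\phi)$ be attractive, and let $a>\alpha$. For all large $n$, every wiring of width $n$ and fan-in $k$ has a neuron $v$, in a layer at most $\log_kn+2$, such that*
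$$d_{\mathrm{TV}}(\mathrm{Law}(Z_v),\gamma)\ge n^{-a}.$$
*Consequently, over all wirings of width $n$ and fan-in $k$,*
$$\inf_{\mathcal A}\mathrm{Err}(\mathcal A)=n^{-\alpha+o(1)}.$$

The proof is in Appendix D. It shows that nearly Gaussian marginals force the parents of each neuron to be nearly uncorrelated. This limits the overlap of their ancestries, while a count of paths shows that large overlaps cannot be avoided.

## 5 Examples

**Proposition 4 (Weibull pairs).** *Let $\theta\ge2$, and let $W$ be symmetric with $\mathbb P(|W|>x)=e^{-x^\theta}$. There are continuous increasing functions $\phi^{\mathrm o}_\theta$ (odd) and $\phi^{\mathrm p}_\theta$ (positive) that form admissible pairs with $W$. At the endpoint $\theta=2$,*
$$\phi^{\mathrm o}_2(x)=\sqrt2\,\sin\Big(\frac\pi2\,\mathrm{erf}\frac x{\sqrt2}\Big),$$
*and this pair is attractive for every $k$ when $\sigma^2\ge1/2$.*

For $\theta>2$, these are the exact functions that Wolinski and Arbel approximate numerically. Here $\kappa=\Gamma(1+4/\theta)/\Gamma(1+2/\theta)^2$. For $k=2$ and any $\sigma$, (3) gives
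$$\alpha>1+\log_2\frac{8\kappa}{9-\kappa}.$$
So $\alpha>2$ whenever $\kappa\ge9/5$. This covers $\theta=2.05$, where $\kappa\approx1.95$.

**Proposition 5 (Power pairs).** *For $0<p<1$, the function $\phi(x)=\mathrm{sgn}(x)|x|^p$ belongs to an odd pair, for which*
$$\lambda=\frac{p\beta}k,\qquad\alpha=1+2\log_k\frac1{p\beta}.$$
*If $p\le1/3$, the weights can be taken unimodal, so the pair is attractive for all $\sigma$ and $k$.*

Both propositions are proved in Appendix E. For the cube root with fan-in $2$, the best exponent over all wirings is therefore exactly $1+2\log_2(3/\beta)$, which exceeds $4$.

## 6 Discussion

**What is not covered.** The results concern a single normalized input at initialization. They say nothing about joint laws at several inputs, or about training. The bias variance may be any fixed number in $(0,1)$, but the proofs use its smoothing effect and do not cover $\sigma=0$.

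**Is the butterfly optimal for all Weibull pairs?** For $\theta>2$, the activation is unbounded and the weights are bimodal, so the pair is not attractive. Theorems 1 and 2 apply, but we have not excluded that an irregular wiring does better through cancellations.

**Can the independence assumption be met?** In the setting (1), it can be met at all depths up to an error $O(n^{-a})$, for every $a<\alpha$. For attractive pairs, no wiring of the same fan-in makes even the marginals Gaussian with a larger exponent.

## A The operator $Q$: proof of Proposition 2

**Compactness.** Let $f$ be in the unit ball of $\mathcal B$. Then $Qf=J\circ\phi$, where $J(y)=\mathbb Ef(cWy+\tau G)$ satisfies $|J(y)|+|J'(y)|\le C(1+|y|)$. The functions $Qf/(1+|x|)$ are therefore equicontinuous on compact sets. They tend to $0$ at infinity uniformly, because $\phi$ is sublinear. The Arzelà–Ascoli theorem gives compactness.

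**The bound (3).** The operator $Kf(x)=\mathbb Ef(W\phi(x))$ is a contraction of $L^2(\gamma)$. It fixes constants and annihilates odd functions. By Mehler's formula,
$$Qh_j=c^jKh_j,\qquad Kh_2=(\phi^2-1)/\sqrt2,\qquad\|Kh_2\|_{L^2}^2=r. \tag{4}$$
Let $g$ have mean $0$ and norm $1$ in $L^2(\gamma)$. Then $K^*g$ is even, with mean $0$ and norm at most $1$, and $|\langle K^*g,h_2\rangle|^2\le r$. Hence
$$\|Q^*g\|_{L^2}^2=\sum_jc^{2j}|\langle K^*g,h_j\rangle|^2\le c^4r+c^8(1-r).$$
If $\lambda>0$, compactness provides an eigenfunction in $\mathcal B_0\subset L^2(\gamma)$ whose eigenvalue has modulus $\lambda$. This proves (3), since $kc^2=\beta$.

**Odd pairs.** For an even continuous $f$ of polynomial growth, put $\tilde f(y)=\mathbb Ef(y+\tau G)$. Then $Qf=F\circ\phi^2$, where $F(\xi)=\mathbb E\tilde f(cW\sqrt\xi)$ and
$$F'(\xi)=\frac{c^2}2\,\mathbb E\Big[W^2\,\frac{\tilde f'(y)}y\Big|_{y=cW\sqrt\xi}\Big]. \tag{5}$$
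The ratio is extended continuously at $y=0$.

Let $\mathcal C$ be the cone of such functions $f$ that are real and nondecreasing in $|x|$. For $f\in\mathcal C$, with $p_\tau$ the density of $\tau G$,
$$\tilde f'(y)=2e^{-y^2/2\tau^2}\int_0^\infty p_\tau(x)\sinh(xy/\tau^2)\,df(x).$$
So $\tilde f'(y)/y>0$ everywhere, unless $f$ is constant. In particular, $Q\mathcal C\subset\mathcal C$ for an odd pair.

Take $f=\min(\phi^2,1)$. By (5), $F'$ is positive, and $F'\ge c_0>0$ on $[0,1]$. Thus $Qf-c_0f\in\mathcal C$, and $Q^lf-c_0^lf\in\mathcal C$ by induction. It follows that $Q^lf(x)-Q^lf(0)\ge c_0^lf(x)$ for all $x$. Hence $\lambda\ge c_0>0$. ∎

**An adapted norm.** We record a consequence for later use. Fix $\lambda<\rho_0<\rho<1/k$. On measures of total mass $0$, set
$$\|\nu\|_*=\sum_{j\ge0}\rho_0^{-j}\|T^j\nu\|.$$
By the spectral radius formula, this norm is equivalent to $\|\cdot\|$, and $\|T\nu\|_*\le\rho_0\|\nu\|_*$. By multilinearity, there is $\eta_0\in(0,1)$ such that
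$$\|\Phi(\nu,\mu_2,\dots,\mu_k)\|_*\le\rho\|\nu\|_* \tag{6}$$
whenever $\nu$ has mass $0$ and the $\mu_i$ are probability laws with $\|\mu_i-\gamma\|\le\eta_0$.

## B Proof of Theorem 1

Fix $\rho\in(\lambda,1/k)$ and the norm $\|\cdot\|_*$ above.

**Lemma 2.** *There is $A=A(\rho)$ with the following property. In a tree of height $s\ge1$ with leaves in $[-R,R]$, $R\ge2$, moving one leaf within $[-R,R]$ changes the density of the root law by at most $CR^A\rho^s$ at every point.*

*Proof.* By Proposition 1, there is $s_0=O(\log R)$ such that all laws at heights at least $s_0$ are within $\eta_0$ of $\gamma$. Follow the difference of the two laws along the path from the moved leaf to the root. Up to height $s_0$, its norm is at most $CR$. By (6), each further level multiplies its $\|\cdot\|_*$ norm by at most $\rho$. At height $s-1$, the norm is thus at most $CR\rho^{s-1-s_0}$. The density bound of Section 2.2, applied at the root, concludes. ∎

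We may assume that $m$ is large. Let $R=e^{\epsilon m}$, where $\epsilon>0$ is small enough that $e^\epsilon\sqrt\beta<1$. A quantity is *negligible* if it is $O(e^{-Dm})$ for every $D$, uniformly over wirings and neurons. By Lemma 1, the probability that one of $k^m$ given neurons leaves $[-R,R]$ is negligible.

For $v$ in layer $l$ and $s\le m$, set
$$\mu_v^s=\mathrm{Law}(Z_v\mid\mathcal F_{l-s}),\qquad\delta_v^s=\mu_v^s-\gamma,\qquad V_s=\sup_v\big(\mathbb E\|\delta_v^s\|_*^2\big)^{1/2}.$$
If $l\ge s$, then $\mu_v^s$ is the root law of the tree whose leaves are the ancestors of $v$ in layer $l-s$. If $l<s$, then $\delta_v^s=0$. By Lemma 1 and Jensen's inequality, all moments of $\|\delta_v^s\|$ are uniformly bounded. In particular $V_s<\infty$, and events of negligible probability contribute negligibly to the expectations below.

**Step 1: contraction.** Let $l\ge m$, and let $u_1,\dots,u_k$ be the parents of $v$. They are independent given $\mathcal F_{l-m}$, so
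$$\mu_v^m=\Phi(\mu_{u_1}^{m-1},\dots,\mu_{u_k}^{m-1}). \tag{7}$$
Let $E_v$ be the event that the ancestors of $v$ in layer $l-m$ lie in $[-R,R]$. On $E_v$, Proposition 1 gives $\|\delta_{u_i}^{m-1}\|\le\eta_0$. Replacing the arguments of (7) by $\gamma$ one at a time and using (6), we obtain $\|\delta_v^m\|_*\le\rho\sum_i\|\delta_{u_i}^{m-1}\|_*$ on $E_v$. Therefore
$$V_m\le k\rho V_{m-1}+\text{negligible}. \tag{8}$$

**Step 2: revealing one layer.** Let $l\ge m-1$. We have $\mu_v^m=\mathbb E[\mu_v^{m-1}\mid\mathcal F_{l-m}]$. The $k^{m-1}$ leaves that determine $\mu_v^{m-1}$ are independent given $\mathcal F_{l-m}$.

Clip these leaves to $[-R,R]$, and let $p$ be the density of the resulting root law. The Efron–Stein inequality and Lemma 2 give, for each $x$,
$$\mathbb E\big(p(x)-\mathbb E[p(x)\mid\mathcal F_{l-m}]\big)^2\le CR^{2A}(k\rho^2)^m.$$
By Minkowski's inequality, the variable
$$\int_{-R}^R(1+|x|)\,\big|p(x)-\mathbb E[p(x)\mid\mathcal F_{l-m}]\big|\,dx$$
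has $L^2$ norm at most $CR^{A+2}(k\rho^2)^{m/2}$.

Undoing the clipping has a negligible effect in $L^2$, since it matters only on an event of negligible probability. The part of $\|\mu_v^{m-1}-\mu_v^m\|$ that comes from $|x|>R$ has $L^2$ norm at most $2\|(1+|Z_v|)\mathbf 1_{|Z_v|>R}\|_{L^2}$, which is also negligible. Hence
$$V_{m-1}\le V_m+CR^{A+2}(k\rho^2)^{m/2}.$$
Since $k\rho<1$, combining this with (8) yields
$$V_{m-1}^2\le CR^{2A+4}(k\rho^2)^m. \tag{9}$$

**Step 3: averaging.** Let $e_v=\mathrm{Law}(Z_v)-\gamma$. It vanishes for $l\le m$. For $l>m$, expand (7) around $(\gamma,\dots,\gamma)$:
$$\delta_v^m=\sum_iT\delta_{u_i}^{m-1}+\text{terms containing at least two of the }\delta_{u_i}^{m-1}.$$
On $E_v$, the last terms have norm at most $C\sum_i\|\delta_{u_i}^{m-1}\|^2$. We take expectations and use $\mathbb E\delta_u^{s}=e_u$ to get
$$\sup_v\|e_v\|_*\le k\rho\sup_v\|e_v\|_*+CV_{m-1}^2+\text{negligible}.$$
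The supremum is finite by Lemma 1. With (9), this gives $\sup_v\|e_v\|\le CR^{2A+4}(k\rho^2)^m$.

The joint law of the parents is $\gamma^{\otimes k}$ for $l\le m$, and $\mathbb E\bigotimes_i\mu_{u_i}^{m-1}$ otherwise. The same expansion bounds its distance to $\gamma^{\otimes k}$ by $C\sup_u\|e_u\|+CV_{m-1}^2$ plus a negligible term.

Finally, choose $\rho$ so that $k\rho^2<k^{-a}$, and then $\epsilon$ so that $e^{(2A+4)\epsilon}k\rho^2\le k^{-a}$. ∎

## C Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, let $v$ be in layer $m+1$ of the butterfly. Its ancestors in layers $1,\dots,m$ form a tree, so its parents are independent given $\mathcal F_0$. Each parent has the whole of layer $0$ as its leaves, grouped in the same way. The parents therefore share one conditional law $\mu$.

For $t\in\mathbb R$, let
$$g_t(x)=\mathbb E\cos(tcW\phi(x)),\qquad M=\mu(g_t),\qquad b=\mathbb EM=e^{-c^2t^2/2}.$$
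Then
$$\mathbb E\cos(tZ_v)-\mathbb E\cos(tG)=e^{-\sigma^2t^2/2}\,(\mathbb EM^k-b^k).$$
When $M\ge0$, we have $M^k\ge b^k+kb^{k-1}(M-b)+b^{k-2}(M-b)^2$. Also $|M|\le1$, and for fixed $t$ the probability that $M<0$ is negligible, by Lemma 1 and Proposition 1. Thus
$$d_{\mathrm{TV}}(\mathrm{Law}(Z_v),\gamma)\ge C_t^{-1}\,\mathrm{Var}(M)-\text{negligible}.$$
For $w$ in layer $0$, we have $\mathbb E[M\mid Z_w]=Q^mg_t(Z_w)$. These $n$ projections are orthogonal after centering, so
$$\mathrm{Var}(M)\ge n\,\|Q^m(g_t-b)\|_{L^2(\gamma)}^2.$$

It remains to choose $t$. By compactness, there is a nonzero complex measure $\nu$ of mass $0$ with $T\nu=z\nu$ and $|z|=\lambda>0$. The Fourier transform of $T\nu$ is $e^{-\tau^2t^2/2}\nu(g_t)$, so we can fix $t$ with $\nu(g_t)\ne0$.

Use the spectral decomposition of $Q$ on $\mathcal B_0$ to write $g_t-b=f_1+f_2$. Here $f_1$ lies in the finite-dimensional space spanned by the generalized eigenfunctions whose eigenvalues have modulus $\lambda$, and $\|Q^mf_2\|_{\mathcal B}=O(\lambda_1^m)$ for some $\lambda_1<\lambda$. We have $\nu(f_2)=z^{-m}\nu(Q^mf_2)\to0$, so $\nu(f_2)=0$ and $f_1\ne0$.

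On that finite-dimensional space, the $L^2(\gamma)$ norm is a norm, and $Q^{-1}$ has spectral radius $1/\lambda$. Hence $\|Q^m(g_t-b)\|_{L^2}\ge\lambda^me^{-o(m)}$. We conclude that $\mathrm{Var}(M)\ge(k\lambda^2)^me^{-o(m)}=n^{-\alpha-o(1)}$. ∎

## D Proof of Theorem 3

By Proposition 2, $1<\alpha<\infty$. Let $L$ be the integer with $2n\le k^L<2kn$, so that $L\le\log_kn+2$. We consider only layers $0,\dots,L$, and set
$$\varepsilon=n^{-\alpha-1}+\max_vd_{\mathrm{TV}}(\mathrm{Law}(Z_v),\gamma).$$
We write $x\prec y$ if, for every $\eta>0$, $|x|\le C_\eta n^\eta y$ uniformly over wirings and neurons. We may assume that $\varepsilon\le n^{-\alpha}$, and it suffices to show that $n^{-\alpha}\prec\varepsilon$.

**Truncation.** Suppose that $\int|x|^q\,d|\nu|\le C_qn$ for all $q$, and that either the total variation of $\nu$ or the supremum of the modulus of its density is $\prec\varepsilon$. Then $\int(1+|x|)^q\,d|\nu|\prec\varepsilon$ for all $q$. To see this, split the integral at $|x|=n^\eta$ and use $\varepsilon\ge n^{-\alpha-1}$.

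**Positive association.** If $U$ is symmetric and unimodal, then $\mathbb P(|U+y|>x)$ is nondecreasing in $|y|$. By Definition 5, the conditional law of $|Z_v|$ is therefore stochastically nondecreasing in each $|Z_u|$, $u\to v$. Using quantile functions, we realize all the $|Z_v|$ as nondecreasing functions of independent uniform variables, one for each neuron.

For $w$ in layer $0$, let $\chi_w=\chi(Z_w)$, where $\chi(x)=\pm1$ according to whether $|x|$ is above or below the median of $|G|$. Conditioning on any of the $\chi_w$ keeps the uniform variables independent. By Harris's inequality, nondecreasing functions of these variables have nonnegative covariance, with or without such conditioning.

We use two consequences due to Newman (1980). If $Y\pm Y'$ and $S\pm S'$ are nondecreasing, then adding the Harris inequalities in pairs gives
$$|\mathrm{Cov}(Y',S')|\le\mathrm{Cov}(Y,S). \tag{10}$$
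By induction, if $f$ is real and $\Lambda$-Lipschitz with $|f|\le1$, then
$$\Big|\mathbb E\prod_{u\to v}f(X_u)-\prod_{u\to v}\mathbb Ef(X_u)\Big|\le\Lambda^2\sum_{u\ne u'}\mathrm{Cov}(X_u,X_{u'}). \tag{11}$$
Throughout, $X_u=\phi(Z_u)^2$, and $u,u'$ denote distinct parents of one neuron.

**Step 1: parents are nearly uncorrelated.** By truncation, $\mathbb EZ_v^4$, $\mathbb EX_u$ and $\mathbb EX_u^2$ differ from their Gaussian values by amounts $\prec\varepsilon$. Then (2) gives $\sum_{u\ne u'}\mathrm{Cov}(X_u,X_{u'})\prec\varepsilon$. All terms are nonnegative, so
$$\mathrm{Cov}(X_u,X_{u'})\prec\varepsilon. \tag{12}$$

**Step 2: influences count paths.** Fix $w$ in layer $0$. Define the measure $\nu_v=\mathbb E[\chi_w\mathbf 1\{Z_v\in\cdot\}]$, which has mass $0$. Let $N_v(w)$ be the number of directed paths from $w$ to $v$. We claim that, for $v$ in layer $l$,
$$\|\nu_v-N_v(w)\,T^l(\chi\gamma)\|\prec\varepsilon. \tag{13}$$

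Let $\mathbb E_\pm$ denote expectation given $\chi_w=\pm1$, and put $y_u=\mathbb E[\chi_wX_u]\ge0$. In the decomposition
$$\mathrm{Cov}(X_u,X_{u'})=\tfrac12\mathrm{Cov}_+(X_u,X_{u'})+\tfrac12\mathrm{Cov}_-(X_u,X_{u'})+y_uy_{u'},$$
the three terms are nonnegative. By (12), each is $\prec\varepsilon$.

The function $f(\xi)=\mathbb E\cos(tcW\sqrt\xi)$ is bounded by $1$ and $t^2$-Lipschitz. Write $\mathbb E_\pm f(X_u)=b_u\pm d_u$, where $b_u=\mathbb Ef(X_u)$ and $d_u=\mathbb E[\chi_wf(X_u)]$. With $b=e^{-c^2t^2/2}$, we have $|b_u-b|\le2\varepsilon$. By (10), $|d_u|\le\min(1,t^2y_u)$.

Apply (11) under $\mathbb E_+$ and $\mathbb E_-$, and expand $\frac12\prod_u(b_u+d_u)-\frac12\prod_u(b_u-d_u)$. Any term with at least two factors $d_u,d_{u'}$ is at most $t^4y_uy_{u'}$ in modulus. We obtain, uniformly in $t$,
$$\mathbb E\Big[\chi_w\prod_{u\to v}f(X_u)\Big]-b^{k-1}\sum_{u\to v}d_u\prec(1+t^4)\,\varepsilon.$$
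The left-hand side, multiplied by $e^{-\sigma^2t^2/2}$, is the Fourier transform of $\nu_v-\sum_{u\to v}T\nu_u$. Fourier inversion and truncation give
$$\Big\|\nu_v-\sum_{u\to v}T\nu_u\Big\|\prec\varepsilon.$$
In layer $0$, we have $\nu_v=\mathbf 1\{v=w\}\,\chi\gamma$. In the norm $\|\cdot\|_*$, each layer multiplies the largest accumulated error by at most $k\rho<1$. Summing the geometric series proves (13).

**Step 3: each path carries an influence of order at least $\lambda^l$.** Let $H=\phi^2+\phi^4$, and set
$$I_v(w)=\mathbb E[\chi_wH(Z_v)]\ge0,\qquad s_l=\gamma(\chi\,Q^lH).$$
We have $N_v(w)\le2kn$ and $|T^l(\chi\gamma)|\le\gamma$, so truncation applies to (13) and gives
$$I_v(w)-N_v(w)s_l\prec\varepsilon. \tag{14}$$

Let $f\in\mathcal B_0$ be an eigenfunction of $Q$ whose eigenvalue $z$ has modulus $\lambda$. It is even, and $f=z^{-1}F\circ\phi^2$ in the notation of (5). Since $|\tilde f''(y)|\le C(1+|y|)$ and $\tilde f'(0)=0$, formula (5) gives $|F'(\xi)|\le C(1+2\xi)$. Hence there is a constant $C$ such that $CH-\mathrm{Re}(\omega f)\in\mathcal C$ for every complex $\omega$ of modulus $1$. As $Q$ preserves $\mathcal C$,
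$$C\big(Q^lH(x')-Q^lH(x)\big)\ge\lambda^l\,|f(x')-f(x)|\qquad\text{for }|x|\le|x'|.$$
Integrate with respect to $\gamma\otimes\gamma$ over $\{\chi(x)=-1,\ \chi(x')=1\}$. Since $f$ is continuous and nonconstant, we get $s_l\ge\lambda^l/C$.

Now $\lambda^l\ge\lambda^L\ge n^{-(\alpha+1)/2}/C$, whereas $\varepsilon\le n^{-\alpha}$ and $\alpha>1$. For large $n$, the error in (14) is thus at most $s_l/2$. Since $N_v(w)$ is an integer and $I_v(w)\ge0$,
$$I_v(w)\ge N_v(w)\lambda^l/C. \tag{15}$$

**Step 4: uncorrelated parents share little influence.** We show that
$$\sum_wI_u(w)I_{u'}(w)\prec\varepsilon. \tag{16}$$
This is a quantitative correlation inequality of the kind introduced by Talagrand (1996). We follow the interpolation argument of De, Nadimpalli and Servedio (2020).

First, $\mathrm{Cov}(H(Z_u),H(Z_{u'}))\prec\varepsilon$. Indeed, $H(Z_u)=X_u+X_u^2$. Clipping $X_u$ and $X_{u'}$ at $n^\eta$ changes the covariance by less than any power of $1/n$, and (10) and (12) apply to the clipped functions.

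Let $Y$ and $Y'$ be the conditional expectations of $H(Z_u)$ and $H(Z_{u'})$ given all the $\chi_w$. They are nondecreasing functions on $\{-1,1\}^n$, with bounded $L^2$ norms. In terms of their Fourier–Walsh coefficients, define
$$\Psi(x)=\sum_{S\ne\emptyset}x^{|S|}\,\hat Y(S)\hat Y'(S).$$
This polynomial has the following properties.

- $\Psi'(0)$ is the left-hand side of (16).
- The moduli of its coefficients sum to at most $C$, by the Cauchy–Schwarz inequality.
- $\Psi(1)=\mathrm{Cov}(Y,Y')\le\mathrm{Cov}(H(Z_u),H(Z_{u'}))$, because the conditional covariance is nonnegative.
- $\Psi$ is nondecreasing on $[0,1]$. Indeed, $\Psi'(x)=\sum_w\mathbb E[\partial_wY\cdot P_x\partial_wY']$, where the discrete derivatives $\partial_wY,\partial_wY'$ are nonnegative and the noise operator $P_x$ preserves positivity.

Let $x_0\in(0,1)$. On $[0,x_0]$, the Taylor polynomial of $\Psi$ of degree $d$ is bounded in modulus by $\Psi(1)+Cx_0^{d+1}$. After rescaling, equivalence of norms on polynomials of degree $d$ gives
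$$x_0\Psi'(0)\le C_d\big(\Psi(1)+x_0^{d+1}\big).$$
Taking $x_0=n^{-\eta}$ and $d\ge(\alpha+1)/\eta$ proves (16).

**Step 5: counting.** By (15) and (16), distinct parents $u,u'$ in layer $l<L$ satisfy
$$\sum_wN_u(w)N_{u'}(w)\prec\varepsilon\lambda^{-2l}.$$
Let $S_l$ be the maximum of $\sum_wN_v(w)^2$ over the neurons $v$ of layer $l$. We have $S_0=1$. Since $N_v=\sum_{u\to v}N_u$,
$$S_{l+1}\le kS_l+C_\eta n^\eta\varepsilon\lambda^{-2l}.$$
As $k\lambda^2<1$, iteration gives $S_L\le k^L+C_\eta n^\eta\varepsilon\lambda^{-2L}$.

On the other hand, a neuron of layer $L$ receives $k^L$ paths from only $n$ starting points. By the Cauchy–Schwarz inequality, $S_L\ge k^{2L}/n\ge2k^L$. Therefore
$$(2kn)^{-\alpha}\le(k\lambda^2)^L\prec\varepsilon.$$
This proves the lower bound. The matching upper bound is Theorem 1. ∎

## E Proofs for the examples

The factorizations of Gamma variables used here are of a classical type; see Shanbhag and Sreehari (1977).

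### E.1 Proof of Proposition 4

Let $U$ be uniform on $(0,1)$, and let $S>0$ be a stable variable with $\mathbb Ee^{-xS}=\exp(-x^{2/\theta})$, so that $S=1$ when $\theta=2$. Take $U$, $S$ and $W$ independent. Then
$$\mathbb P(|W|S^{-1/\theta}>x)=\mathbb Ee^{-x^\theta S}=e^{-x^2}.$$
By the Box–Muller formula, $Y=\sqrt2\sin(\pi U/2)\,S^{-1/\theta}$ satisfies $WY\sim\gamma$.

The variable $Y$ has a positive density on $(0,\infty)$ if $\theta>2$, and on $(0,\sqrt2)$ if $\theta=2$. The increasing maps that send $\gamma$ to the law of $Y$ and to its symmetrization are therefore continuous. They are $\phi^{\mathrm p}_\theta$ and $\phi^{\mathrm o}_\theta$, and the formula for $\phi_2^{\mathrm o}$ follows.

For either map and $x,w>0$,
$$\mathbb P(|G|>w\phi(x))\ge\mathbb P(|W|>w)\,\mathbb P(G>x).$$
Comparing Gaussian tails gives $\limsup_{x\to\infty}\phi(x)/x\le1/w$ for every $w$. On the negative half-line, $\phi^{\mathrm p}_\theta$ is bounded and $\phi^{\mathrm o}_\theta$ is determined by symmetry. So both maps are sublinear.

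Now let $\theta=2$, so that $W$ has density $|w|e^{-w^2}$. Completing the square shows that the density of $W+sG$ at $x$ is proportional to
$$e^{-s^2u^2}\,\mathbb E|u+G|,\qquad u=\frac x{s\sqrt{1+2s^2}}.$$
For $u\ge0$, its logarithmic derivative in $u$ is
$$-2s^2u+\frac{\mathbb P(|G|\le u)}{\mathbb E|u+G|}\le(1-2s^2)u.$$
Hence $W+sG$ is unimodal when $s^2\ge1/2$.

In Definition 5, split $\sigma G$ into $k-1$ independent Gaussians of equal variance, and attach one to each term $cW_iy_i$. Each resulting summand is either Gaussian or a multiple of $W+sG$, with
$$s^2=\frac{\sigma^2}{(k-1)c^2y_i^2}\ge\frac{\sigma^2}{2\beta}\ge\frac12,$$
since $y_i^2\le2$. The sum is therefore unimodal. ∎

### E.2 Proof of Proposition 5

Let $R_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$. By Malmsten's formula for $\log\Gamma$, the variable $-\log R_d$ is infinitely divisible, with no Gaussian part and with Lévy density
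$$\frac{e^{-dx}}{x(1-e^{-2x})},\qquad x>0.$$
The Lévy density of $-p\log|G|$ is $e^{-x/p}/\big(x(1-e^{-2x/p})\big)$, which is no larger when $p\le1/d$. Subtracting the two shows that $R_d$ has the law of $V_d|G|^p$, for some $V_d>0$ independent of $G$.

With $d=1$, we obtain an admissible weight by giving $V_1$ a random sign. If $p\le1/3$, we use $d=3$ and the fact that $UR_3\sim\gamma$ for an independent $U$ uniform on $[-1,1]$. The weight $W=UV_3$ is then admissible and unimodal.

By homogeneity of $\phi$, for $q>0$,
$$T\,\mathcal N(0,q)=\mathcal N\big(0,\,1+c^2(q^p-1)\big). \tag{17}$$
Differentiating at $q=1$ shows that $(x^2-1)\gamma$ is an eigenmeasure of $T$ with eigenvalue $pc^2$. It has mass $0$, so $\lambda\ge pc^2$.

Conversely, let $Qf=zf$, with $f\in\mathcal B_0$ nonzero and $z\ne0$. Then $f$ is even. The function $J(q)=\mathbb Ef(\sqrt q\,G)$ is analytic and vanishes at $q=1$. It is not identically zero, by injectivity of the Laplace transform. By (17),
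$$zJ(q)=J\big(1+c^2(q^p-1)\big).$$
If $j\ge1$ is the order of the zero of $J$ at $1$, comparing leading terms gives $z=(pc^2)^j$. Hence $\lambda=pc^2=p\beta/k$. ∎
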